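# A SHORT PROOF FOR HIGHEST POSTERIOR MODEL SELECTION IN ORTHOGONAL REGRESSION

Claude

*Autonomous unpublished manuscript*

Dey, Ishwaran, and Rao (2008) determined how a spike and slab posterior ranks regression models in large samples. They assume a fixed number of predictors, a fixed prior, an orthogonal design with no dominant row, independent errors with bounded fourth moments, and a consistent plug-in variance. We give a shorter proof of all four parts of their main theorem, using one exact formula for the posterior odds of a single variable. Their consistency claim is printed as an almost sure limit but identified in their text with consistency in probability. We prove the latter under their assumptions. We prove the former when, in addition, the design rows come from a single sequence and the variance estimator is strongly consistent. Examples show that neither addition can be omitted.

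## 1. INTRODUCTION

A Bayesian who must report one regression model commonly reports the one with the largest posterior probability. The frequentist behavior of this rule raises two questions: whether it eventually finds the true model, and how it orders the incorrect ones. Dey, Ishwaran, and Rao (2008), hereafter DIR, answered both for spike and slab priors, a family going back to Mitchell and Beauchamp (1988) and George and McCulloch (1993).

The purpose of this paper is to simplify the proof of their main result, DIR Theorem 2. The data satisfy

$$Y_i=\mathbf x_i'\boldsymbol\beta_0+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where $\boldsymbol\beta_0\in\mathbb R^K$ and $K$ is fixed. The nonrandom design matrix $\mathbf X$, with rows $\mathbf x_i'$, satisfies $\mathbf X'\mathbf X=n\mathbf I$. The remaining assumptions are those of DIR and are listed in Section 2.

### 1.1. Main Results

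1. Under the assumptions of DIR, we prove the four parts of their theorem, with consistency understood in probability (Theorem 1). The proof uses none of their results. Three parts need only a variance calculation, and the fourth adds the central limit theorem.
2. Almost sure consistency is false under those assumptions alone (Appendix B). It is true if the rows of $\mathbf X$ do not change with $n$ and the variance estimator is strongly consistent (Theorem 2).
3. The same formula gives DIR's results on local alternatives and rescaled models, again with convergence in probability in place of almost sure convergence (Theorem 3).

### 1.2. The Source of the Simplification

Let $t_k$ be the least squares estimate of the $k$th coefficient and $v$ its estimated variance. Twice the log posterior odds for including variable $k$ is exactly

$$L_k=t_k^2/v+\log v+C_k(t_k,v),$$

where $C_k$ is continuous up to and including $v=0$. The whole effect of the prior sits in this last term, which converges whether or not the coefficient is zero. It therefore never has to be expanded. Multiplying $L_k$ by $v$ isolates the signal. When there is no signal, $\log v$ decides the sign. Table 1 shows the steps this saves.

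**Table 1.** The two proofs of DIR Theorem 2

| Step | DIR | This paper |
|---|---|---|
| Posterior | Multivariate marginal densities, with the null model treated separately | One univariate convolution |
| Median model | Equivalence quoted from earlier work | Sign of $L_k$ |
| Part (i) | Pairwise model comparisons through two expansions | Sign of $L_k$ |
| Parts (ii), (iii) | Two arguments | The single limit $vL_k\to\beta_{k,0}^2$ |
| Central limit theorem | Invoked for the orders of magnitude in all parts | Used only in part (iv) |

The ingredients are known. The product form of the posterior under orthogonality appears in Clyde, DeSimone, and Parmigiani (1996) and in Barbieri and Berger (2004, Cor. 1). The displayed formula is an exact version of the approximate Bayes factor of Jeffreys (1961), a relative of the criterion of Schwarz (1978).

The closest argument is that of Narisetty and He (2014, Sect. 3). For normal errors, known variance, and a shrinking normal spike, they write the odds as a ratio of normal densities and deduce that inclusion probabilities are consistent. Our treatment of part (i) follows that idea. Their section does not address the rankings in parts (ii)–(iv). What we add is an arrangement that yields all four parts together, and a resolution of the almost sure claim.

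### 1.3. Organization of the Paper

Section 2 fixes notation and assumptions, and Section 3 gives the formula for the odds. Section 4 states the main theorem and its almost sure version. Section 5 treats local alternatives and rescaling, and Section 6 concludes. Proofs are in Appendix A and counterexamples in Appendix B.

## 2. NOTATION

A set $\alpha\subseteq\{1,\dots,K\}$ of size $K_\alpha$ indexes the model $\mathcal M_\alpha$ that uses the variables in $\alpha$. We write $\boldsymbol\beta_{0,\alpha}$ for the corresponding subvector of $\boldsymbol\beta_0$. Empty sums are zero.

### 2.1. The True Model

The true model is $\alpha_0=\{k:\beta_{k,0}\ne0\}$, which may be empty or full. We assume the following.

- **(A1)** The $\varepsilon_i$ are independent, with $\mathbb E\varepsilon_i=0$, $\mathbb E\varepsilon_i^2=\sigma^2>0$, and $\mathbb E\varepsilon_i^4\le M<\infty$.
- **(A2)** $\mathbf X'\mathbf X=n\mathbf I$ and $\max_{i\le n}\|\mathbf x_i\|^2/n\to0$.
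- **(A3)** $\hat\sigma_n^2$ is a positive estimator with $\hat\sigma_n^2\xrightarrow{\rm p}\sigma^2$.

When $K\ge2$, a single sequence of rows cannot satisfy $\mathbf X'\mathbf X=n\mathbf I$ at two consecutive sample sizes, because $\mathbf x_{n+1}\mathbf x_{n+1}'$ has rank at most one. Either the rows depend on $n$, or some sample sizes are skipped. We allow both. All limits are taken along an infinite set $\mathcal N$ of sample sizes, and the rows may depend on $n$ unless stated otherwise.

### 2.2. Total Risk

The total risk $\mathcal R(\hat\alpha)$ of a selected model is the number of misclassified variables, that is, the size of the symmetric difference of $\hat\alpha$ and $\alpha_0$.

DIR (Sect. 2.2) define total risk consistency by $\mathcal R(\hat\alpha)\to0$ almost surely and state that this is equivalent to $\mathbb P\{\hat\alpha=\alpha_0\}\to1$. Their proof establishes the second property. The first is strictly stronger, so we treat the two separately.

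## 3. BAYESIAN HIERARCHY

### 3.1. Spike and Slab Models

Fix $0<w_k<1$ and $0<\gamma_k<\infty$. The posterior is computed from the working model

$$
\begin{aligned}
(\mathbf Y\mid\boldsymbol\beta)&\sim\text{Normal}(\mathbf X\boldsymbol\beta,\hat\sigma_n^2\mathbf I),\\
(\beta_k\mid b_k)&\sim\text{Normal}(0,b_k\gamma_k),\\
b_k&\sim\text{Bernoulli}(w_k).
\end{aligned}\tag{2}
$$

The pairs $(b_k,\beta_k)$ are independent, a zero variance means a point mass, and $\hat\sigma_n^2$ is held fixed in Bayes' theorem. Model $\mathcal M_\alpha$ is the event $\{k:b_k=1\}=\alpha$. The model prior $\pi$ is uniform when every $w_k=\frac12$.

### 3.2. The Highest Posterior and Median Models

The highest posterior model $\hat\alpha_H$ maximizes $\pi(\mathcal M_\alpha\mid\mathbf Y)$, with ties resolved in favor of the larger model. The median model of Barbieri and Berger (2004) is $\hat\alpha_M=\{k:p_k\ge\frac12\}$, where $p_k=\pi(b_k=1\mid\mathbf Y)$. Put

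$$\mathbf t=\mathbf X'\mathbf Y/n,\qquad v=\hat\sigma_n^2/n,\qquad L_k=2\log\frac{p_k}{1-p_k}.$$

**LEMMA 1.** *Under (2), with $\mathbf X'\mathbf X=n\mathbf I$,*

$$\pi(\mathcal M_\alpha\mid\mathbf Y)\propto\exp\Big(\frac12\sum_{k\in\alpha}L_k\Big),\qquad L_k=\frac{t_k^2}{v}+\log v+C_k(t_k,v), \tag{3}$$

*where*

$$C_k(t,v)=2\log\frac{w_k}{1-w_k}-\log(v+\gamma_k)-\frac{t^2}{v+\gamma_k}$$

*is continuous on $\mathbb R\times[0,\infty)$. In particular, $\hat\alpha_H=\hat\alpha_M=\{k:L_k\ge0\}$.*

## 4. ASYMPTOTIC RESULTS

As in Shao (1993) and DIR, a model is of *Category II* if it contains $\alpha_0$ and of *Category I* otherwise. Write

$$P_n(\alpha,\alpha')=\mathbb P\{\pi(\mathcal M_\alpha\mid\mathbf Y)\ge\pi(\mathcal M_{\alpha'}\mid\mathbf Y)\},$$

where $\mathbb P$ refers to the data model (1).

**THEOREM 1** (DIR Theorem 2). *Assume (1) and (A1)–(A3), and compute the posterior from (2).*

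*(i) $\mathcal R(\hat\alpha_M)=\mathcal R(\hat\alpha_H)$, and this common value is zero with probability tending to one.*

*(ii) If $\alpha$ is of Category II and $\alpha'$ of Category I, then $P_n(\alpha,\alpha')\to1$.*

*(iii) If both are of Category I, then*

$$P_n(\alpha,\alpha')\to\begin{cases}1&\text{if }\|\boldsymbol\beta_{0,\alpha}\|^2>\|\boldsymbol\beta_{0,\alpha'}\|^2,\\0&\text{if }\|\boldsymbol\beta_{0,\alpha}\|^2<\|\boldsymbol\beta_{0,\alpha'}\|^2.\end{cases}$$

*(iv) If $\alpha\ne\alpha'$ are of Category II and $K_\alpha=K_{\alpha'}$, then $P_n(\alpha,\alpha')$ has a limit in $(0,1)$. The limit is $\frac12$ if $\pi$ is uniform and $\gamma_1=\dots=\gamma_K$.*

Parts (ii) and (iii) express a single fact: the model that captures more of $\|\boldsymbol\beta_0\|^2$ is eventually preferred. Category II models are exactly those that capture all of it. In part (iv) both the signal and the penalty cancel, and only then does the distribution of the noise matter.

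Almost sure consistency has long been studied for penalized selection criteria; see Hannan and Quinn (1979) and Rao and Wu (1989). Here it follows from (3) and a standard blocking argument.

**THEOREM 2.** *In the setting of Theorem 1, suppose also that the rows $\mathbf x_i$ do not depend on $n$ and that $\hat\sigma_n^2\to\sigma^2$ almost surely. Then $\mathcal R(\hat\alpha_M)=\mathcal R(\hat\alpha_H)\to0$ almost surely.*

*For such designs, the condition on $\hat\sigma_n^2$ holds for the usual estimator $\|\mathbf Y-\mathbf X\mathbf t\|^2/(n-K)$, replaced by 1 whenever it is zero or undefined.*

Appendix B shows that the conclusion can fail if either extra condition is removed.

## 5. LOCAL ASYMPTOTICS AND RESCALED MODELS

DIR study two variants. In the *local* setting, the coefficient vector in (1) is $\sigma n^{-1/2}\boldsymbol\beta_0$, and the errors may form a triangular array whose rows satisfy (A1).

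In the *rescaled* hierarchy of Ishwaran and Rao (2005), the response in (2) is replaced by $\mathbf Y/\sqrt v$ and the working variance by $n$. This replaces $(\mathbf t,v)$ in Lemma 1 by $(\mathbf t/\sqrt v,1)$. The rescaled version of $L_k$ is therefore

$$L_k^*=d_k\frac{t_k^2}{v}-\log(1+\gamma_k)+2\log\frac{w_k}{1-w_k},\qquad d_k=\frac{\gamma_k}{1+\gamma_k}. \tag{4}$$

Substituting (3) or (4) into $p_k^{-1}=1+e^{-L_k/2}$ gives the inclusion probabilities of DIR Theorem 4. Below, $Z_1,\dots,Z_K$ are independent standard normal variables.

**THEOREM 3** (cf. DIR Theorems 3 and 5). *Assume (A1)–(A3).*

*(i) Under (1) and the rescaled hierarchy, $\hat\alpha_H=\hat\alpha_M$. Parts (ii) and (iii) of Theorem 1 hold with $d_k^{1/2}\beta_{k,0}$ in place of $\beta_{k,0}$.*

*(ii) In the local setting under (2), $\mathbb P\{\hat\alpha_H=\emptyset\}\to1$, and $P_n(\alpha,\alpha')\to1$ whenever $K_\alpha<K_{\alpha'}$. If $\pi$ is uniform and $K_\alpha=K_{\alpha'}$, then*

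$$P_n(\alpha,\alpha')\to\mathbb P\Big\{\sum_{k\in\alpha}W_k\ge\sum_{k\in\alpha'}W_k\Big\}, \tag{5}$$

*where $W_k=(\beta_{k,0}+Z_k)^2-\log\gamma_k$.*

*(iii) In the local setting under the rescaled hierarchy with uniform $\pi$, (5) holds for all $\alpha,\alpha'$, with $W_k=d_k(\beta_{k,0}+Z_k)^2-\log(1+\gamma_k)$.*

## 6. DISCUSSION

The proof shows where each assumption is needed. Parts (i)–(iii) of Theorem 1 use the errors only through $\mathbb E(t_k-\beta_{k,0})^2=\sigma^2/n$. Given orthogonality and (A3), they therefore hold for uncorrelated errors with mean zero and common variance, with no fourth moments and no condition on the largest row. The null and full models need no separate treatment.

The argument does rely on exact orthogonality and on an independence prior, which together make the posterior a product. It makes no claim about correlated designs or about $K$ growing with $n$.

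## REFERENCES

Barbieri, M.M. & J.O. Berger (2004) Optimal predictive model selection. *Annals of Statistics* 32, 870–897.

Billingsley, P. (1995) *Probability and Measure*, 3rd ed. Wiley.

Clyde, M., H. DeSimone, & G. Parmigiani (1996) Prediction via orthogonalized model mixing. *Journal of the American Statistical Association* 91, 1197–1208.

Dey, T., H. Ishwaran, & J.S. Rao (2008) An in-depth look at highest posterior model selection. *Econometric Theory* 24, 377–403.

Durrett, R. (2019) *Probability: Theory and Examples*, 5th ed. Cambridge University Press.

George, E.I. & R.E. McCulloch (1993) Variable selection via Gibbs sampling. *Journal of the American Statistical Association* 88, 881–889.

Hannan, E.J. & B.G. Quinn (1979) The determination of the order of an autoregression. *Journal of the Royal Statistical Society, Series B* 41, 190–195.

Ishwaran, H. & J.S. Rao (2005) Spike and slab variable selection: Frequentist and Bayesian strategies. *Annals of Statistics* 33, 730–773.

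Jeffreys, H. (1961) *Theory of Probability*, 3rd ed. Oxford University Press.

Mitchell, T.J. & J.J. Beauchamp (1988) Bayesian variable selection in linear regression. *Journal of the American Statistical Association* 83, 1023–1036.

Narisetty, N.N. & X. He (2014) Bayesian variable selection with shrinking and diffusing priors. *Annals of Statistics* 42, 789–817.

Rao, C.R. & Y. Wu (1989) A strongly consistent procedure for model selection in a regression problem. *Biometrika* 76, 369–374.

Schwarz, G. (1978) Estimating the dimension of a model. *Annals of Statistics* 6, 461–464.

Shao, J. (1993) Linear model selection by cross-validation. *Journal of the American Statistical Association* 88, 486–494.

## APPENDIX A: Proofs

**Proof of Lemma 1.** Let $\phi_s$ be the $\text{Normal}(0,s)$ density. Orthogonality gives

$$\|\mathbf Y-\mathbf X\boldsymbol\beta\|^2=\|\mathbf Y-\mathbf X\mathbf t\|^2+n\|\mathbf t-\boldsymbol\beta\|^2,$$

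so the likelihood is proportional to $\prod_k\phi_v(t_k-\beta_k)$. The prior is also a product. Variances add under convolution, so averaging the $k$th factor over $\beta_k$ given $b_k$ yields $\phi_{v+b_k\gamma_k}(t_k)$. Hence the $b_k$ are independent given $\mathbf Y$, with odds

$$e^{L_k/2}=\frac{w_k}{1-w_k}\,\frac{\phi_{v+\gamma_k}(t_k)}{\phi_v(t_k)}.$$

This gives (3). The largest set maximizing $\sum_{k\in\alpha}L_k$ is $\{k:L_k\ge0\}=\{k:p_k\ge\frac12\}$. ■

**Proof of Theorem 1.** Since $\mathbf t-\boldsymbol\beta_0=\mathbf X'\boldsymbol\varepsilon/n$, we have $\mathbb E(t_k-\beta_{k,0})^2=\sigma^2/n$. Also $nv\xrightarrow{\rm p}\sigma^2$. Thus $C_k(t_k,v)\xrightarrow{\rm p}C_k(\beta_{k,0},0)$, and multiplying (3) by $v$ gives

$$vL_k\xrightarrow{\rm p}\beta_{k,0}^2\qquad\text{for every }k. \tag{A.1}$$

*Part (i).* If $k\in\alpha_0$, then $\mathbb P\{L_k>0\}\to1$ by (A.1). If $k\notin\alpha_0$, then $t_k^2/v=O_p(1)$, so $L_k=\log v+O_p(1)\xrightarrow{\rm p}-\infty$. As $K$ is fixed, Lemma 1 gives (i).

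*Parts (ii) and (iii).* By (3), $P_n(\alpha,\alpha')=\mathbb P\{D\ge0\}$, where $D=\sum_{k\in\alpha}L_k-\sum_{k\in\alpha'}L_k$. By (A.1),

$$vD\xrightarrow{\rm p}\|\boldsymbol\beta_{0,\alpha}\|^2-\|\boldsymbol\beta_{0,\alpha'}\|^2.$$

This proves (iii). It also proves (ii), where the limit is positive.

*Part (iv).* Lyapunov's theorem says that row sums of independent centered variables converge in law to $\text{Normal}(0,1)$ if their variances sum to one and the sum of their fourth moments tends to zero (Billingsley, 1995, Sect. 27). For a unit vector $\mathbf u$, it applies to the variables $\mathbf u'\mathbf x_i\varepsilon_i/(\sigma\sqrt n)$. Their variances sum to one, and their fourth moments sum to at most $M\sigma^{-4}\max_i\|\mathbf x_i\|^2/n\to0$. By the Cramér–Wold device and Slutsky's theorem,

$$(\mathbf t-\boldsymbol\beta_0)/\sqrt v\xrightarrow{\rm d}\text{Normal}(\mathbf 0,\mathbf I). \tag{A.2}$$

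The sets $A=\alpha\setminus\alpha'$ and $A'=\alpha'\setminus\alpha$ are disjoint, avoid $\alpha_0$, and have the same size $m\ge1$. The terms of $D$ indexed by $\alpha\cap\alpha'$ cancel, as do the terms $\log v$. Therefore (3) and (A.2) give

$$D\xrightarrow{\rm d}V-V'+c,\qquad c=\sum_{k\in A}C_k(0,0)-\sum_{k\in A'}C_k(0,0),$$

where $V$ and $V'$ are independent $\chi_m^2$ variables. The law of $V-V'$ is atomless, symmetric, and unbounded in both directions. Hence $P_n(\alpha,\alpha')\to\mathbb P\{V-V'\ge-c\}\in(0,1)$. A uniform $\pi$ and equal $\gamma_k$ give $c=0$, and the limit is then $\frac12$. ■

**Proof of Theorem 2.** Fix $k$ and let $S_n=\sum_{i\le n}x_{i,k}\varepsilon_i$. This is a martingale because the rows do not depend on $n$. For $n\in\mathcal N$, expanding the fourth power and using $\sigma^4\le M$ gives

$$\mathbb ES_n^4\le3M\Big(\sum_{i\le n}x_{i,k}^2\Big)^2=3Mn^2.$$

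Doob's inequality states that $\mathbb E\max_{i\le n}S_i^4\le(4/3)^4\,\mathbb ES_n^4$ (Durrett, 2019, Sect. 4.4). Apply it at the largest element of each nonempty block $\mathcal N_j=\mathcal N\cap[2^j,2^{j+1})$, $j\ge1$, to obtain

$$\mathbb E\max_{n\in\mathcal N_j}\Big(\frac{S_n^2}{n\log n}\Big)^2\le\Big(\frac43\Big)^4\frac{12M}{(j\log2)^2}.$$

These bounds are summable, so the maxima tend to zero almost surely. Since $t_k-\beta_{k,0}=S_n/n$, it follows that

$$(t_k-\beta_{k,0})^2=o(n^{-1}\log n)\quad\text{almost surely.} \tag{A.3}$$

Combine (A.3) and $nv\to\sigma^2$ with (3). Almost surely, $vL_k\to\beta_{k,0}^2>0$ for $k\in\alpha_0$, and $L_k/\log n\to-1$ for $k\notin\alpha_0$. Thus $\hat\alpha_H=\hat\alpha_M=\alpha_0$ for all large $n\in\mathcal N$.

For the last assertion, write

$$\|\mathbf Y-\mathbf X\mathbf t\|^2/n=n^{-1}\sum_{i\le n}\varepsilon_i^2-\|\mathbf t-\boldsymbol\beta_0\|^2.$$

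The first term tends to $\sigma^2$ almost surely by the strong law for independent variables with bounded variances. The second tends to zero by (A.3), whose proof did not involve $\hat\sigma_n^2$. ■

**Proof of Theorem 3.** Lemma 1 applies to the rescaled hierarchy with $L_k^*$ in place of $L_k$. Under (1), equation (4) gives $vL_k^*\xrightarrow{\rm p}d_k\beta_{k,0}^2$. Using this in place of (A.1) proves (i).

In the local setting $\mathbf t\xrightarrow{\rm p}\mathbf 0$, and the argument for (A.2) gives $\mathbf t/\sqrt v\xrightarrow{\rm d}\boldsymbol\beta_0+(Z_1,\dots,Z_K)'$. By (3), jointly in $k$,

$$L_k-\log v\xrightarrow{\rm d}(\beta_{k,0}+Z_k)^2+C_k(0,0).$$

Thus every $L_k\xrightarrow{\rm p}-\infty$, and $D=(K_\alpha-K_{\alpha'})\log v+O_p(1)$. This proves the first two claims of (ii).

Now let $\pi$ be uniform, so that $C_k(0,0)=-\log\gamma_k$. Under (2) with $K_\alpha=K_{\alpha'}$, the last display gives $D\xrightarrow{\rm d}\sum_{k\in\alpha}W_k-\sum_{k\in\alpha'}W_k$. Under rescaling, (4) gives the same convergence for any two models, with the $W_k$ of (iii). If $\alpha\ne\alpha'$, the limit is a nonempty sum of independent atomless variables, so (5) follows. If $\alpha=\alpha'$, both sides of (5) equal one. ■

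## APPENDIX B: Failure of Almost Sure Consistency

Both examples take $K=2$, $\boldsymbol\beta_0=(1,0)'$, $x_{i,1}=1$, independent standard normal errors, $w_k=\frac12$, and $\gamma_k=1$. Both satisfy (A1)–(A3). Formula (3) becomes

$$L_k=\frac{t_k^2}{v(1+v)}-\log\Big(1+\frac1v\Big).$$

We use the second Borel–Cantelli lemma: if independent events have probabilities with infinite sum, then almost surely infinitely many of them occur.

1. *Fixed rows, weakly consistent variance estimator.* Let $n$ be even and $x_{i,2}=(-1)^i$. Choose $q_n$ so that $E_n=\{Y_n>q_n\}$ has probability $1/n$. Set $\hat\sigma_n^2=n$ on $E_n$ and $\hat\sigma_n^2=1$ otherwise, so that $\hat\sigma_n^2\xrightarrow{\rm p}1$.

   The $E_n$ are independent, so almost surely infinitely many occur. On $E_n$ we have $v=1$ and $L_1=t_1^2/2-\log2$. Since $t_1\to1$ almost surely and $\frac12<\log2$, the true variable is omitted infinitely often with probability one.

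2. *Known variance, rows depending on $n$.* Let $\hat\sigma_n^2=1$ and $n=m(m+1)$ for $m\ge1$. Set $x_{i,2}=(-1)^i\sqrt{n/(2m)}$ for the $2m$ indices $m(m-1)<i\le m(m+1)$, and $x_{i,2}=0$ otherwise. Then $\mathbf X'\mathbf X=n\mathbf I$ and $\max_i\|\mathbf x_i\|^2/n=1/n+1/(2m)\to0$.

   The variables $U_m=\sqrt n\,t_2$ involve disjoint blocks of errors, so they are independent standard normals. We have $L_2>0$ exactly when

   $$U_m^2>s_m:=(1+n^{-1})\log(n+1)=2\log m+o(1).$$

   The normal tail satisfies $\mathbb P\{U_m^2>s\}\asymp s^{-1/2}e^{-s/2}$ as $s\to\infty$. Hence $\mathbb P\{L_2>0\}\asymp1/(m\sqrt{\log m})$, which is not summable. The spurious variable is included infinitely often with probability one.
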